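\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathcal N}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}

\title{How Many Bootstrap Replicates Does\\ Black-box Selective Inference Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box selective inference learns the selection probability by rerunning the selection algorithm on bootstrap data, and its coverage guarantee assumes that the learning succeeds. We determine how many replicates $B$ this takes in the Gaussian model with $d$ nuisance coordinates. There is a sharp threshold at $B=e^{\kappa d}\approx1.13^d$, where $\kappa$ is an explicit function of the golden ratio. Below the threshold, any method that is valid for all Lipschitz selection rules stays valid when trained on the wrong algorithm. Above it, the bootstrap recovers the oracle p-values for linear classes of rules, and for neural networks when the signal is weak. For neural networks and arbitrary signals, $1.23^d$ replicates suffice. We also find how short an interval that is valid for all rules can be when no selection took place. Its half-length is asymptotic to $d/\sqrt{8\log B}$ for subexponential $B$, to an explicit multiple of $\sqrt d$ up to the threshold, and to the normal quantile beyond it.
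\end{abstract}

\section{Introduction}

Conditional selective inference corrects for selection by reweighting the law of the data with the probability of being selected \cite{FST}. For procedures such as the lasso, this probability has a formula \cite{Lee}. For most analysis pipelines it does not, although the pipeline can be run again on other inputs.

Liu, Markovic-Voronov and Taylor \cite{LMT} run it on bootstrap datasets and fit a neural network to the outcomes. This is attractive because the analyst need not know how to construct a dataset with prescribed summary statistics. Their coverage theorem keeps the dimension fixed and assumes that the fitted probability is accurate on a line through the observed data. Other methods choose the inputs deliberately, by moving along that line \cite{MTT} or by running a Markov chain under the null hypothesis \cite{HL}. The cost analysis in \cite{HL} concerns the rarity of selection. We know of no analysis of when bootstrap inputs contain the information needed for the correction.

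This work answers that question. The difficulty comes from the geometry of resampling. A standardized $d$-dimensional Gaussian statistic lies at distance about $\sqrt d$ from its mean, whereas its bootstrap replicates lie at distance about $\sqrt{2d}$ from that mean. The algorithm is therefore probed on one sphere and applied on another. A replicate returns to the inner sphere with probability $e^{-\kappa d+o(d)}$, where
\begin{equation}\label{kappa}
\rho=\frac{\sqrt5-1}{2},\qquad \kappa=\frac12\Big(\log\frac1\rho-\rho^3\Big)=0.12257\ldots .
\end{equation}
With fewer than $e^{\kappa d}$ replicates, the relevant sphere is never seen. It is less evident that this many are enough. Even then, no replicate comes within $o(\sqrt d)$ of the observed data, and the replicates that return reach only an exponentially small cap of the sphere.

The inflation of the signal by the high-dimensional bootstrap is well known; see, for example, \cite{ZC}. Our lower bounds alter an algorithm where it is not queried, as do the hardness results for black-box tests in \cite{KB,LB}. Our upper bounds borrow the exchangeable copies of Besag and Clifford \cite{BC}, and the principle that a change of measure costs the exponential of a relative entropy \cite{CD}.

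The paper is organized as follows. Section~\ref{sec:problem} gives the model and an example in which the bootstrap misses the selection entirely. Section~\ref{sec:est} explains where the golden ratio comes from and describes the estimators. Section~\ref{sec:theory} states the results below and above the threshold, and the optimal interval length. Proofs are in the appendix.

\section{Problem formulation}\label{sec:problem}

\subsection{Inference from bootstrap labels}

We use the Gaussian model in which the method of \cite{LMT} is derived, with known covariance and with the bootstrap replaced by its Gaussian limit. After standardization the data are
\[
Z=(X,W)\in\R\times\R^d,\qquad Z\sim\gamma_\mu:=\N(\mu,I),\qquad \mu=(\theta,m).
\]
The target is $\theta$, and $m$ is a nuisance parameter. Write $\varphi_s$ for the density of $\N(0,sI)$ in the appropriate dimension, and $\varphi=\varphi_1$. Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

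A \emph{rule} is a Borel function $\pi:\R^{1+d}\to[0,1]$. Given $Z$, selection occurs with probability $\pi(Z)$, so its overall probability is $q(\mu,\pi)=\int\pi\rd\gamma_\mu$. The analyst sees $Z$ and training data $\calD=\{(Z_i^*,\ell_i^*)\}_{i\le B}$. Given $Z$, these pairs are independent of each other and of the selection, with
\[
Z_i^*\sim\N(Z,I),\qquad \ell_i^*\mid Z_i^*\sim\text{Bernoulli}(\pi(Z_i^*)).
\]
A \emph{procedure} is any measurable, possibly randomized, map from $(Z,\calD)$ to an interval $\calI$. It is \emph{honest} if $\PP(\theta\in\calI\mid\text{selection})\ge1-\alpha$ whenever $q(\mu,\pi)>0$.

Every rule $f$ gives a one-sided p-value and an interval,
\[
p_f(\theta)=\frac{\int_{-\infty}^X\varphi(t-\theta)f(t,W)\rd t}{\int_{\R}\varphi(t-\theta)f(t,W)\rd t},
\qquad \calI_f=\{\theta:\alpha/2\le p_f(\theta)\le1-\alpha/2\},
\]
where $0/0=1/2$. At the true parameter, the \emph{oracle} p-value $p_\pi(\theta)$ is uniform given selection. The method of \cite{LMT} substitutes an estimate $\hat\pi$ for $\pi$. Only its values on the line $\R\times\{W\}$ matter, so we measure its error by
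\begin{equation}\label{risk}
R(\hat\pi;\mu,\pi)=\E\big(\hat\pi(Y)-\pi(Y)\big)^2,\qquad Y=(T,W).
\end{equation}
Here $T\sim\N(\theta,1)$ is independent of everything else, and the expectation is taken before selection. When no ancillary statistic is marginalized, the accuracy assumption in \cite[Section 4]{LMT} says that this risk tends to zero uniformly.

\subsection{A first example --- reporting after two tests}\label{sec:example}

Suppose a study is reported if its primary statistic is significant, or if an omnibus test of the other coordinates is overwhelmingly significant:
\[
\pi(x,w)=\one\{x>z_\alpha\ \text{ or }\ |w|^2>(1+2\eta)d\},
\]
where $\eta>0$ is small and fixed. At $\mu=0$ the second event is exponentially rare, so this is essentially a file-drawer rule. The interval $X\pm z_\alpha$ has conditional coverage tending to zero.

For bootstrap data the second event is nearly certain. We have the Gaussian integral
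\begin{equation}\label{mgf}
\E\, e^{-u|w+\xi|^2/2}=(1+u)^{-d/2}\exp\Big\{-\frac{u|w|^2}{2(1+u)}\Big\},\qquad \xi\sim\N(0,I_d),\quad u>0.
\end{equation}
Take $u=\rho$ and use $\rho+\rho^2=1$. For $|w|^2\ge(1-\eta)d$, Markov's inequality gives
\begin{equation}\label{return}
\PP\big(|w+\xi|^2\le(1+2\eta)d\big)\le\rho^{d/2}e^{\rho(1+2\eta)d/2-\rho^2(1-\eta)d/2}\le e^{-(\kappa-\eta)d}.
\end{equation}
If $B=o(e^{(\kappa-\eta)d})$, then with probability tending to one every label equals one. The fit $\hat\pi\equiv1$ is perfect on the training data and returns $X\pm z_\alpha$. The diagnostic of \cite[Algorithm 1]{LMT}, run with a similar budget, raises no alarm: all its draws are selected, and their pivots $\Phi(X^*-X)$ are uniform.

\section{Estimating the selection probability}\label{sec:est}

\subsection{Returning to the sampling distribution}\label{sec:kernel}

Let $\mu=0$ and draw $H\sim\N(W,\rho I)$. Given $H$, the point $Y$ in \eqref{risk} has law
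\[
P_H=\N(0,1)\otimes\N(\rho H,\rho^2I).
\]
A fresh draw from $P_H$ is thus an exchangeable copy of $Y$. Given $Z=z=(x,w)$, its density at $y=(t,w')$ is
\[
k(y\mid z)=\varphi(t)\,\varphi_\rho(w'-\rho w).
\]
This kernel preserves $\gamma_0$. Its ratio to the bootstrap density satisfies
\[
\log\frac{k(y\mid z)}{\varphi(y-z)}=\frac{x^2}2-tx+\frac d2\log\frac1\rho+\frac{\rho^2}2|w|^2-\frac\rho2|w'|^2 .
\]
The term $\langle w,w'\rangle$ cancels because the correlation $\rho$ equals the residual variance $1-\rho^2$. This equation is the source of the golden ratio. The resulting coupling is a case of Gaussian entropic optimal transport \cite{JMPC}, although we do not use its optimality.

For $0<\eta\le1/3$, let $A_\eta=\{(x,w):|x|\le\eta\sqrt d,\ \big||w|^2-d\big|\le\eta d\}$. Standard tail bounds and the last display give
\begin{equation}\label{ratio}
\gamma_0(A_\eta^c)\le4e^{-\eta^2d/8},\qquad k(y\mid z)\le e^{(\kappa+\eta)d}\varphi(y-z)\quad\text{for }y,z\in A_\eta .
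\end{equation}
So an error much smaller than $e^{-\kappa d}$ under the bootstrap law is also small on exchangeable copies of $Y$. It remains to pass from the copies to $Y$ itself, on which the fit depends.

\subsection{Estimation algorithms}

Let $\calC$ be a finite class of rules containing $\pi$. We allow $\log|\calC|$ to be exponential in $d$. For example, $\calC$ may contain all networks of polynomial size with floating-point weights. The \emph{cross-entropy fit} $\hat\pi_1$, as in \cite{LMT}, maximizes the Bernoulli likelihood of the labels over $\calC$. Ties are broken by a fixed order.

For linear classes this fit is enough. A flexible class, however, may contain functions that are wrong only in a thin tube around $\R\times\{W\}$, where there are no replicates. A second fit removes such errors without calling the selection algorithm again.

\begin{quote}
\textbf{Algorithm 1 (Refitting on exchangeable copies).} Input: $W$, $\hat\pi_1$ and an integer $N$.
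\begin{enumerate}
\item Draw $H\sim\N(W,\rho I)$, and then $Y_1,\dots,Y_N$ independently from $P_H$.
\item Give each $Y_j$ an independent $\text{Bernoulli}(\hat\pi_1(Y_j))$ label.
\item Return the cross-entropy fit $\hat\pi_2\in\calC$ to these $N$ pairs.
\end{enumerate}
\end{quote}

\section{Theoretical analysis}\label{sec:theory}

All limits are taken as $d\to\infty$, with $B$, $\mu$ and the rules allowed to depend on $d$.

\subsection{Below the threshold}

Let $\Q_\mu[\pi_1,\pi_0]$ be the law of $(Z,\calD)$ when $Z$ is conditioned on selection by $\pi_1$ and the labels are generated by $\pi_0$. A correctly trained analyst observes $\Q_\mu[\pi,\pi]$.

\begin{theorem}[Training on the wrong algorithm]\label{thm:low}
Let $0<\eta<1$, and let $\pi_0,\pi_1$ be rules with $q(\mu,\pi_1)>e^{-\eta^2d/8}$. There is a rule $\pi$ such that
\[
d_{\rm TV}\big(\Q_\mu[\pi,\pi],\,\Q_\mu[\pi_1,\pi_0]\big)\le Be^{-(\kappa-\eta)d}+\frac{2e^{-\eta^2d/8}}{q(\mu,\pi_1)} .
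\]
If $\pi_0$ and $\pi_1$ are $L$-Lipschitz, then $\pi$ is $(L+4/(\eta\sqrt d))$-Lipschitz.
\end{theorem}

Suppose that $\limsup d^{-1}\log B<\kappa$ and $q(\mu,\pi_1)\ge e^{-o(d)}$. An honest procedure then keeps its asymptotic coverage on data selected by $\pi_1$, whichever algorithm supplies the labels. It must therefore guard against $\pi_1$ even when the labels show no sign of selection.

\begin{corollary}[Failure of coverage]\label{cor:low}
Suppose $\limsup d^{-1}\log B<\kappa$, and let $\mu=0$. For large $d$ there are $2$-Lipschitz rules $\pi^\dagger$, with selection probability bounded away from zero, that have the following properties.
\begin{enumerate}
\item[(a)] Any procedure whose endpoints are $X\pm z_\alpha+o_p(1)$ under $\pi\equiv1$ has conditional coverage tending to zero under $\pi^\dagger$.
\item[(b)] No estimator has risk \eqref{risk} tending to zero under both $\pi\equiv1$ and $\pi^\dagger$.
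\end{enumerate}
\end{corollary}

\subsection{Above the threshold}

\begin{theorem}[Recovery of the selection probability]\label{thm:up}
For every $\ep>0$ there is $c>0$ such that the following holds for large $d$. If $\log|\calC|\le e^{cd}$, then $R(\hat\pi;\mu,\pi)\le e^{-cd}$ for all $\pi\in\calC$ in each of these cases.
\begin{enumerate}
\item[(a)] $B\ge e^{(\kappa+\ep)d}$, $\mu$ is arbitrary, $\hat\pi=\hat\pi_1$, and $\calC$ spans a linear space of dimension at most $e^{cd}$. The last condition may instead be imposed on the logits of the members of $\calC$, if they are bounded by $cd$ in absolute value.
\item[(b)] $B\ge e^{(\kappa+\ep)d}$, $|\mu|^2\le cd$, and $\hat\pi=\hat\pi_2$ with a suitable $N=N(d,\ep)$.
\item[(c)] $B\ge(3/2)^{d/2}e^{\ep d}$, $\mu$ is arbitrary, and $\hat\pi$ is a suitable estimator that does not depend on $(\mu,\pi)$.
\end{enumerate}
\end{theorem}

No smoothness is assumed. Corollary~\ref{cor:low} uses $\mu=0$ and a class of two rules, so the exponent $\kappa$ is sharp in (a) and (b). For weak signals, learning a rule of polynomial description length thus takes as many replicates, on the exponential scale, as choosing between two rules. The estimator in (c) comes from a minimax theorem and is not explicit.

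\begin{corollary}[Oracle inference]\label{cor:up}
In any case of Theorem~\ref{thm:up}, suppose $q(\mu,\pi)\ge e^{-o(d)}$. In case (b), suppose also that $|\mu|^2=o(d)$. Then, for every sequence $\theta'=\theta+o(\sqrt d)$,
\[
\E\big[\,|p_{\hat\pi}(\theta')-p_\pi(\theta')|\ \big|\ \text{selection}\big]\to0 .
\]
In particular, the conditional coverage of $\calI_{\hat\pi}$ tends to $1-\alpha$.
\end{corollary}

\subsection{The length of honest intervals}

We now drop all restrictions on the rule and the mean. Let $h^*$ be the infimum of all $h$ for which some honest procedure has length at most $2h$ almost surely when $\pi\equiv1$, for every $\mu$. An analyst who knew that there was no selection would use $h=z_\alpha$. Thus $h^*$ measures the price of having to establish this from the labels.

For $0<u<\lambda$, put $\bar u=u/(1+u)$ and define
\[
G(\lambda,u)=\log(1+u)+\lambda\log\frac{\lambda-u}{\lambda-\bar u},\qquad
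t_*(\beta)^2=\sup_{0<u<\lambda}\frac{1+\lambda}{\lambda^2}\big\{G(\lambda,u)-2\beta\big\}.
\]
The inequality $\log(1-x)\le-x$ gives
\begin{equation}\label{Gbound}
G(\lambda,u)\le\log(1+u)-\frac{u^2}{1+u}\le2\kappa,
\end{equation}
since the middle expression is largest at $u=\rho$. Also $G(\lambda,u)\le\lambda$, and $G(\lambda,\rho)\to2\kappa$ as $\lambda\to\infty$. Hence $0<t_*(\beta)<\infty$ for $0<\beta<\kappa$.

\begin{theorem}[Optimal length]\label{thm:len}
Suppose $B\to\infty$ and $d^{-1}\log B\to\beta\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $\beta=0$, then $h^*\sim d/\sqrt{8\log B}$.
\item[(ii)] If $0<\beta<\kappa$, then $h^*\sim t_*(\beta)\sqrt d$.
\item[(iii)] If $\beta>\kappa$, then $h^*\to z_\alpha$.
\end{enumerate}
In (i) and (ii), fix $\tau>0$. Every honest procedure has length at least $2(1-\tau)h^*$ with probability at least $1-2\alpha-o(1)$, under $\pi\equiv1$ and some $\mu$.
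\end{theorem}

The optimum is attained by reporting $X\pm h$ if all labels equal one, and $\R$ otherwise. This procedure serves only as a benchmark. With polynomially many replicates, its half-length is far larger than the Scheff\'e constant of order $\sqrt d$ that suffices for unconditional simultaneous coverage.

\section{Conclusion}

The bootstrap reveals how a selection algorithm treats the observed data once $B$ exceeds about $1.13^d$, and in general no sooner. Ignoring subexponential factors, this is about $460$ replicates at $d=50$, $2\times10^5$ at $d=100$, and $4\times10^{10}$ at $d=200$. The $3000$ replicates used in \cite{LMT} correspond to $d\approx65$. The lower bounds concern guarantees over classes of rules, and do not say that the method fails for a particular algorithm such as the lasso. They also rely on $W$ being resampled, which is a reason to hold $W$ fixed when this is possible, as in \cite{MTT,HL}.

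Two questions remain. For nonlinear classes together with unrestricted means, we have placed the exponent between $\kappa$ and $\frac12\log\frac32=0.2027\ldots$ but have not identified it. We have also not treated the nonparametric bootstrap at a finite sample size.

\begin{thebibliography}{99}
\bibitem{BC} J. Besag and P. Clifford (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 633--642.
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem{CD} S. Chatterjee and P. Diaconis (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.
\bibitem{Fan} K. Fan (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.
\bibitem{FST} W. Fithian, D. Sun and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.
\bibitem{HL} J. He and S. Liu (2026). Pseudo-marginal sampling for selective inference. arXiv:2611.13492.
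\bibitem{JMPC} H. Janati, B. Muzellec, G. Peyr\'e and M. Cuturi (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{NeurIPS} 33.
\bibitem{KB} B. Kim and R. F. Barber (2021). Black-box tests for algorithmic stability. arXiv:2111.15546.
\bibitem{Lee} J. D. Lee, D. L. Sun, Y. Sun and J. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 907--927.
\bibitem{LMT} S. Liu, J. Markovic-Voronov and J. Taylor (2022). Black-box selective inference via bootstrapping. arXiv:2203.14504, version of August 2023.
\bibitem{LB} Y. Luo and R. F. Barber (2024). Is algorithmic stability testable? A unified framework under computational constraints. arXiv:2405.15107.
\bibitem{MTT} J. Markovic, J. Taylor and J. Taylor (2019). Inference after black box selection. arXiv:1901.09973.
\bibitem{ZC} Q. Zhao and E. J. Cand\`es (2022). An adaptively resized parametric bootstrap for inference in high-dimensional generalized linear models. arXiv:2208.08944.
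\end{thebibliography}

\appendix
\section{Proofs}

Two elementary lemmas used below are proved in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:low}}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\chi(w)$ equal $1$ for $|w-m|^2\le(1+\eta)d$ and $0$ for $|w-m|^2\ge(1+2\eta)d$, and let it be linear in $|w-m|$ in between. Put
\[
\pi=\chi\pi_1+(1-\chi)\pi_0 .
\]
The Lipschitz constant of $\chi$ is at most $4/(\eta\sqrt d)$, which gives the last assertion.

Each of the events $\chi_d^2>(1+\eta)d$ and $\chi^2_d<(1-\eta)d$ has probability at most $e^{-\eta^2d/8}$. Write $q_1=q(\mu,\pi_1)$. Then $\int|\pi-\pi_1|\rd\gamma_\mu\le e^{-\eta^2d/8}<q_1$, so $q(\mu,\pi)>0$ and
\[
d_{\rm TV}\big(\Q_\mu[\pi,\pi],\Q_\mu[\pi_1,\pi]\big)\le e^{-\eta^2d/8}/q_1 .
\]
Labels from $\pi$ and $\pi_0$ can be coupled to agree unless some replicate has $|W_i^*-m|^2<(1+2\eta)d$. By \eqref{return} and a union bound,
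\[
d_{\rm TV}\big(\Q_\mu[\pi_1,\pi],\Q_\mu[\pi_1,\pi_0]\big)\le e^{-\eta^2d/8}/q_1+Be^{-(\kappa-\eta)d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
Fix $\eta$ with $Be^{-(\kappa-\eta)d}\to0$. Let $\pi^\dagger$ be the rule just constructed from $\pi_0\equiv1$ and $\pi_1=\min\{1,(x-z_\alpha)_+\}$. Here $q_1>0$ does not depend on $d$, and $q(0,\pi^\dagger)\to q_1$.

Under $\Q_0[1,1]$, the hypothesis in (a) gives $\PP(0\in\calI,\,X>z_\alpha)\to0$. The density of $\Q_0[\pi_1,1]$ with respect to $\Q_0[1,1]$ is at most $\one\{X>z_\alpha\}/q_1$. So coverage tends to zero under $\Q_0[\pi_1,1]$, and by the theorem also under $\Q_0[\pi^\dagger,\pi^\dagger]$.

For (b), the same coupling shows that the pre-selection laws of $(T,Z,\calD)$ under the two rules are $o(1)$ apart in total variation. Moreover, $\pi^\dagger(Y)=0$ with probability $1-\alpha/2-o(1)$. Since $p^2+(1-p)^2\ge1/2$, the two risks sum to at least $(1-\alpha/2)/2-o(1)$.
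\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

Write $\|g\|_z^2=\int g(y)^2\varphi(y-z)\rd y$. Lemma~\ref{lem:mle} gives
\begin{equation}\label{fit}
\E\big[\|\hat\pi_1-\pi\|_Z^2\mid Z,T\big]\le\delta:=4e^{cd}/B .
\end{equation}
Put $\eta=\min(\ep/2,1/3)$ and $A=A_\eta$. We assume $c\le\ep/4$ throughout. The constants $b,b'>0$ below depend only on $\ep$.

\begin{proof}[Proof of (a)]
By translating the data and the class, we may take $\mu=0$. Let $\mathcal L$ be the span of $\calC$, or of its logits, and let $\mathcal L_A=\{g\one_A:g\in\mathcal L\}$. The members of $\mathcal L_A$ that vanish almost everywhere form a finite-dimensional space, so they vanish off a common null set, which we discard. Let the vector $\psi$ list a basis of $\mathcal L_A$, and set
\[
\Lambda=\psi(Y)^\top\Big(\int\psi\psi^\top\rd P_H\Big)^{-1}\psi(Y),
\]
with $H$ as in Section~\ref{sec:kernel}. Since $Y\mid H\sim P_H$, taking a trace gives $\E\Lambda\le e^{cd}$.

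By Cauchy--Schwarz, $|g(Y)|\le\Lambda^{1/2}(\int g^2\rd P_H)^{1/2}$ for all $g\in\mathcal L_A$. Average over $H$ given $Y$ and apply Cauchy--Schwarz again. Simultaneously for all $g\in\mathcal L_A$,
\[
g(Y)^2\le\E[\Lambda\mid Y]\int g(y)^2k(y\mid Z)\rd y .
\]
By \eqref{ratio}, on the event $\{Y,Z\in A\}$ every $g\in\mathcal L$ therefore satisfies
\[
g(Y)^2\le\E[\Lambda\mid Y]\,e^{(\kappa+\eta)d}\|g\|_Z^2 .
\]
Apply this to $g=\hat\pi_1-\pi$, or to the difference of their logits. In either case $|\hat\pi_1-\pi|\le|g|\le4e^{cd}|\hat\pi_1-\pi|$. Together with \eqref{fit}, this gives
\[
R\le16e^{3cd}e^{(\kappa+\eta)d}\delta+2\gamma_0(A^c)\le64e^{(4c-\ep/2)d}+8e^{-\eta^2d/8}.
\]
For small $c$ and large $d$, this is at most $e^{-cd}$.
\end{proof}

\begin{proof}[Proof of (b)]
First let $\mu=0$. Each $Y_j$ has marginal law $\gamma_0$ and has density $k(\cdot\mid Z)$ given $(Z,\calD)$. By \eqref{ratio} and \eqref{fit}, for large $d$,
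\[
\E(\hat\pi_1-\pi)^2(Y_j)\le e^{(\kappa+\eta)d}\delta+2\gamma_0(A^c)\le e^{-4bd}.
\]
Take $N=\lceil e^{bd}\rceil$. Using common uniform variables, couple the labels in Algorithm 1 with $\text{Bernoulli}(\pi(Y_j))$ labels. The two lists differ with probability at most $Ne^{-2bd}$.

Given $H$, the fit to the second list is independent of $Y$ and is trained on an i.i.d.\ sample from the law of $Y$. Lemma~\ref{lem:mle} applies to it. Hence
\[
R(\hat\pi_2;0,\pi)\le Ne^{-2bd}+4e^{cd}/N\le6e^{-(b-c)d}.
\]
For general $\mu$, only the law of $(T,Z)$ changes. Its likelihood ratio has second moment $e^{2\theta^2+|m|^2}$ under $\mu=0$. By Cauchy--Schwarz,
\[
R(\hat\pi_2;\mu,\pi)\le e^{|\mu|^2}R(\hat\pi_2;0,\pi)^{1/2},
\]
which is at most $e^{-cd}$ for small $c$ and large $d$.
\end{proof}

\begin{proof}[Proof of (c)]
We bound the Bayes risk under every prior. Repeated posterior sampling produces a sequence of values, each as hard to predict as $\pi(Y)$. We show that one member of $\calC$ nearly fits the whole sequence, so an online learner predicts it well.

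\emph{Reduction to Bayes risk.} An estimator is a $[0,1]$-valued function of $(S,\calD)$, where $S=(T,X,W)$. All laws of $(S,\calD)$ are dominated by one probability measure. In its $L^2$ space the estimators form a convex, weakly compact set. Each risk is convex and norm-continuous on this set, hence weakly lower semicontinuous. The minimax theorem \cite{Fan} exchanges minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. It therefore suffices to bound
\[
r=\E\operatorname{Var}\big(\pi(Y)\mid S,\calD\big)
\]
for each finitely supported prior on $v=(\mu,\pi)\in\R^{1+d}\times\calC$.

\emph{A Gibbs sampler.} In this proof let $H\sim\N(S,I/2)$, with noise independent of $(v,S,\calD)$. Let $Q$ be the joint law of $(v,S,\calD,H)$. Draw $(v_0,H)$ from $Q$. For $j=1,\dots,N$, draw
\[
(S_j,\calD_j)\sim Q(\cdot\mid v_{j-1},H),\qquad v_j=(\mu_j,\pi_j)\sim Q(\cdot\mid S_j,\calD_j).
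\]
Under $Q$, the variables $v$ and $H$ are independent given $(S,\calD)$. By induction, both $(v_{j-1},S_j,\calD_j,H)$ and $(v_j,S_j,\calD_j,H)$ have law $Q$. Write $Y_j=(T_j,W_j)$ and $Z_j=(X_j,W_j)$.

Any forecast of $\pi_j(Y_j)$ made before $v_j$ is drawn has mean squared error at least $r$. On the other hand, for any sequence of outcomes in $[0,1]$, the exponentially weighted average of the experts in $\calC$ has cumulative squared loss at most $2\log|\calC|$ above that of the best expert \cite[Section 3.3]{CL}. Comparing with the expert $\pi_N$ and telescoping gives
\begin{equation}\label{online}
Nr\le2\log|\calC|+\sum_{i\le N}\E(\pi_N-\pi_i)^2(Y_i)\le2\log|\calC|+N^3\max_{i<j}\Delta_{ij},
\end{equation}
where $\Delta_{ij}=\E(\pi_j-\pi_{j-1})^2(Y_i)$.

\emph{Later steps preserve earlier values.} Fix $1\le i<j$ and define
\[
e(v,s,y)=\E\big[(\pi_j-\pi_{j-1})^2(y)\mid v_{j-1}=v,\,S_j=s\big]\in[0,1].
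\]
Given $(v_{j-1},S_j)$, the pair $(\calD_j,v_j)$ is independent of $H$ and of the past. So $\Delta_{ij}=\E\,e(v_{j-1},S_j,Y_i)$. Comparing both $\pi_j$ and $\pi_{j-1}$ with the cross-entropy fit to $\calD_j$, we get from \eqref{fit} that
\begin{equation}\label{contract}
\E\int e(v_{j-1},S_j,y)\varphi(y-Z_j)\rd y=\E\|\pi_j-\pi_{j-1}\|_{Z_j}^2\le4\delta .
\end{equation}

Given $(v_i,H)$, the point $Y_i$ is independent of $(v_{j-1},S_j)$ by the Markov property. Its conditional density $g_i$ is Gaussian with covariance $I/3$. Let $H'$ consist of the $X$ and $W$ coordinates of $H$. Then
\[
\log\frac{g_i(Y_i)}{\varphi_{1/2}(Y_i-H')}=\frac{d+1}2\log\frac32-\frac12\chi^2_{d+1}+\frac12\chi^2_d+\frac52\chi_1^2,
\]
where the three random terms have the indicated marginal laws. By a union bound, the ratio exceeds $M=(3/2)^{d/2}e^{\ep d/2}$ with probability at most $e^{-b'd}$ for large $d$. Therefore
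\[
\Delta_{ij}=\E\int e(v_{j-1},S_j,y)g_i(y)\rd y\le e^{-b'd}+M\,\E\int e(v_{j-1},S_j,y)\varphi_{1/2}(y-H')\rd y .
\]
Given $(v_{j-1},S_j)$, we have $H'\sim\N(Z_j,I/2)$. Since $\varphi_{1/2}*\varphi_{1/2}=\varphi$, the last expectation is the one in \eqref{contract}. Hence $\Delta_{ij}\le e^{-b'd}+4M\delta\le e^{-3bd}$ for large $d$, whatever the lag $j-i$.

Taking $N=\lceil e^{bd}\rceil$ in \eqref{online} gives $r\le2e^{(c-b)d}+4e^{-bd}$. This is at most $e^{-cd}$ for small $c$ and large $d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:up}}

\begin{proof}
For nonnegative numbers with $a+b>0$,
\[
\Big|\frac a{a+b}-\frac{a'}{a'+b'}\Big|\le\frac{|a-a'|+|b-b'|}{a+b}.
\]
Let $\bar\pi(W)=\int\varphi(t-\theta)\pi(t,W)\rd t$. It follows that
\[
|p_{\hat\pi}(\theta)-p_\pi(\theta)|\le\bar\pi(W)^{-1}\int\varphi(t-\theta)|\hat\pi-\pi|(t,W)\rd t .
\]
For $s>0$ we also have $\E[\pi(Z)\one\{\bar\pi(W)\le s\}]\le s$. Taking $s=e^{-cd/4}$ yields
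\[
\E\big[\pi(Z)|p_{\hat\pi}(\theta)-p_\pi(\theta)|\big]\le s+\sqrt R/s\le2e^{-cd/4}.
\]
Apply this bound at the mean $(\theta',m)$, and change measure to $(\theta,m)$ by Cauchy--Schwarz. The conditional expectation in the corollary is at most $\sqrt2\,e^{(\theta'-\theta)^2/2-cd/8}/q(\mu,\pi)$, which tends to zero. The coverage statement follows because $p_\pi(\theta)$ is uniform given selection.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:len}}\label{sec:prooflen}

Let $n=d-1$. Give $z=(x,w)$ the coordinates $t=x/\sqrt n$ and $a=|w|^2/n$, and define
\[
I(a)=\tfrac12(a-1-\log a),\qquad J(t,a)=\tfrac12t^2+I(a),\qquad V(z)=nJ(t,a).
\]
Under $\gamma_0$, the pair $(X,|W|)$ has density $c_de^{-V}$ on the half-plane, for a normalizing constant $c_d$. Minimizing over $a$ shows that, for $0<u<\lambda$,
\begin{equation}\label{tangent}
\lambda I(a)\ge\frac{ua}2+\frac\lambda2\log\Big(1-\frac u\lambda\Big),\qquad\text{with equality at }a=\frac\lambda{\lambda-u}.
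\end{equation}

\begin{proof}[Proof of the lower bounds]
For (iii), take $\pi\equiv1$, $m=0$ and the prior $\theta\sim\N(0,s)$. The posterior is normal with variance $s/(1+s)$. An interval of length at most $2h$ thus has average coverage at most $2\Phi(h\sqrt{1+1/s})-1$. Letting $s\to\infty$ gives $h^*\ge z_\alpha$.

For (i) and (ii) we construct a rule that shifts $X$ by $h$ and selects every replicate.

\emph{Choice of parameters.} We need $h=o(d)$, $0<u<\lambda$ and a constant $\ep>0$ such that $\lambda n\to\infty$, the number $a=\lambda/(\lambda-\bar u)>1$ stays bounded, and for large $d$
\begin{equation}\label{margin}
\frac n2G(\lambda,u)-\frac{\lambda^2h^2}{2(1+\lambda)}-\log B\ge2\ep\lambda n .
\end{equation}
In (ii), take $h=t\sqrt d$ for any $0<t<t_*(\beta)$. A fixed pair $(\lambda,u)$ then works, by the definition of $t_*$. In (i), fix $\tau\in(0,1)$ and take
\[
h^2=\frac{(1-\tau)n^2}{8\log B},\qquad\lambda=\frac{4\log B}n,\qquad u=\Big(1-\frac\tau4\Big)\lambda .
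\]
Then $\lambda\to0$, $G/\lambda\to1-\tau/4$ and $a\to4/\tau$. The left side of \eqref{margin} equals $(\tau/8+o(1))\lambda n$.

\emph{The rule.} Let $\nu=\N(h,1)\otimes\N(0,aI)$ and $v_0=h^2/2+nI(a)$. Let $L\to\infty$ with $L(h+\sqrt d)=o(d)$, and put
\[
E=\big\{|x-h|\le L,\ \big||w|-\sqrt{an}\big|\le L\big\}.
\]
Then $\nu(E)\to1$. On $E$ we have $x^2=h^2+o(d)$ and $|w|^2=an+o(d)$, so $V=v_0+o(d)$. The logarithm of $f=\mathrm d\nu/\mathrm d\gamma_0$ varies by $o(d)$ on $E$. Define
\[
\pi=\one_E\,\frac f{\max_Ef}+\one\{V\ge v_0+\ep n\}.
\]
The two terms have disjoint supports for large $d$. The first has $\gamma_0$-integral at least $c_de^{-v_0-o(d)}$. By Lemma~\ref{lem:radial}(a), the second has integral at most $7c_de^{-v_0-\ep n}$. So at $\mu=0$ the selected law of $Z$ is within $o(1)$ of $\nu$ in total variation.

\emph{The labels.} By \eqref{tangent} and \eqref{mgf}, a replicate $Z^*\sim\N(z,I)$ satisfies
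\[
\log\E e^{-\lambda V(Z^*)}\le-\frac{\lambda x^2}{2(1+\lambda)}-\frac{\bar u|w|^2}2-\frac n2\log(1+u)-\frac{\lambda n}2\log\Big(1-\frac u\lambda\Big).
\]
The equality case of \eqref{tangent}, with $\bar u$ in place of $u$, gives
\[
\lambda v_0=\frac{\lambda h^2}2+\frac{\bar uan}2+\frac{\lambda n}2\log\Big(1-\frac{\bar u}\lambda\Big).
\]
By Markov's inequality and \eqref{margin}, uniformly for $z\in E$,
\[
B\,\PP\big(V(Z^*)<v_0+\ep n\big)\le B\exp\Big\{\frac{\lambda^2h^2}{2(1+\lambda)}-\frac n2G+(\ep+o(1))\lambda n\Big\}\le e^{-(\ep-o(1))\lambda n}\to0 .
\]
Thus $\Q_0[\pi,\pi]$ is within $o(1)$ of the law in which $Z\sim\nu$ and all labels equal one.

Now translate this construction by $-h$ in the first coordinate, and also reflect it. We obtain two models, with $\theta=-h$ and $\theta=h$. Both are within $o(1)$ of the law in which $Z\sim\N(0,1)\otimes\N(0,aI)$ and all labels equal one. Under that law an honest interval contains both $-h$ and $h$ with probability at least $1-2\alpha-o(1)$. Since $a>1$, that law is a mixture of the laws $\Q_\mu[1,1]$, so the same bound holds for some $\mu$.
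\end{proof}

\begin{proof}[Proof of the upper bounds]
Report $[X-h,X+h]$ if all labels equal one, and $\R$ otherwise. By equivariance it suffices to prove coverage at $\mu=0$. Fix a rule $\pi$ with $q=q(0,\pi)>0$. All $o(1)$ terms below are uniform in $\pi$. Put
\[
p(z)=\int(1-\pi(y))\varphi(y-z)\rd y,\qquad S=\{z:|x|>h,\ p(z)\le B^{-1}\log B\}.
\]
The conditional probability of noncoverage is
\begin{equation}\label{noncover}
\frac1q\int_{|x|>h}\pi\,(1-p)^B\rd\gamma_0\le\frac1B+\frac{\gamma_0(S)}q .
\end{equation}

We bound $\gamma_0(S)$ by moving its mass to points that the bootstrap visits. Let $S'\subset S$. Suppose there are jointly measurable functions $k_z\ge0$, $z\in S'$, and a constant $\ep>0$ such that
\begin{equation}\label{transport}
\inf_{z\in S'}\int k_z\ge1-o(1),\qquad k_z(y)\le B^{1-\ep}\varphi(y-z),\qquad\int_{S'}k_z(y)\varphi(z)\rd z\le\omega\varphi(y)\ \text{ a.e.}
\end{equation}
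The first two conditions give $\int k_z\pi\ge1-o(1)-B^{-\ep}\log B=1-o(1)$. Integrating over $S'$ and using the third gives
\begin{equation}\label{mass}
\gamma_0(S')\le(1+o(1))\,\omega q .
\end{equation}
We construct such kernels on three regions.

\emph{Distant points.} Fix $\tau\in(0,1)$ and set
\[
b=\sqrt{2(1-\tau)\log B},\qquad r_0=\frac{d+(b+1)^2+2\log B}{2b},\qquad D_z=\{y:|y|^2\le|z|^2-2\log B\}.
\]
Let $|z|\ge r_0$. Then $z+\xi\in D_z$ whenever the component of $\xi$ along $z$ lies in $[-b-1,-b]$ and the orthogonal part has squared norm at most $d$. So $D_z$ has $\N(z,I)$-probability at least $\varphi(b+1)/2\ge B^{-1+\tau/2}$ for large $B$. Let $k_z$ be the density of $\N(z,I)$ conditioned on $D_z$. Since $\varphi(z)\le\varphi(y)/B$ for $y\in D_z$, condition \eqref{transport} holds with $\omega=B^{-\tau/2}$.

In case (i) we take $h=r_0\sim d/\sqrt{8(1-\tau)\log B}$. All of $S$ is then distant, and \eqref{noncover} tends to zero. Letting $\tau\downarrow0$ proves (i). In the other cases $r_0=O(\sqrt d)$, so the remaining points satisfy $t^2+a\le C_0$ for a constant $C_0$.

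\emph{Intermediate points.} Let $\mathcal K\subset\R\times[0,\infty)$ be compact. In case (ii) assume $|t|>t_*(\beta)$ on $\mathcal K$, and in case (iii) assume $(0,1)\notin\mathcal K$. We claim that each $(t,a)\in\mathcal K$ admits $t'\in\R$ and $s\in(0,1]$ such that, with $a'=s^2a+s$,
\begin{equation}\label{descent}
J(t',a')<J(t,a),\qquad C:=\tfrac12\big\{(t-t')^2+(1-s)^2a+s-1-\log s\big\}<\beta .
\end{equation}
If $a=0$, then $J(t,a)=\infty$ and we take $(t',s)=(t,1)$. Otherwise, consider the path
\[
s=\frac1{1+u},\qquad\lambda=\frac{ua'}{a'-1},\qquad t'=\frac t{1+\lambda},
\]
where $u$ increases from $0$ for as long as $a'>1$. Along it, $a'$ decreases from $a+1$ to $1$, and $\lambda$ increases from $0$ to $\infty$. Hence $J(t',a')$ decreases strictly from $J(t,a+1)$ to $0$.

If $J(t,a+1)\le J(t,a)$, any small $u>0$ gives \eqref{descent}. If not, there is $u>0$ with $J(t',a')=J(t,a)$, because $J(t,a)>0$. At this point $C=C+\lambda J(t',a')-\lambda J(t,a)$. Apply \eqref{tangent} to $(a',u)$, where it is an equality, and to $(a,\bar u)$. Since $(1-s)^2a+s-1+ua'-\bar ua=0$, we obtain
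\[
C\le\frac12\Big\{G(\lambda,u)-\frac{\lambda^2t^2}{1+\lambda}\Big\}<\beta .
\]
The last inequality follows from $|t|>t_*(\beta)$ in case (ii), and from \eqref{Gbound} in case (iii). Increasing $u$ slightly proves the claim.

By compactness, $\mathcal K$ has a finite Borel partition such that, on each piece, one pair $(t',s)$ satisfies both inequalities in \eqref{descent} with a common margin $2\ep_0>0$. For $z$ with coordinates in $\mathcal K$, let
\[
Q_z=\N(t'\sqrt n,1)\otimes\N(sw,sI).
\]
Under $Q_z$, Chebyshev's inequality shows that the log-likelihood ratio of $Q_z$ to $\N(z,I)$ is $n(C+o_p(1))$, and that $V=n(J(t',a')+o_p(1))$, uniformly in $z$. Let $k_z$ be the density of $Q_z$ restricted to the set where this ratio is at most $e^{(\beta-\ep_0)n}$ and $V(y)\le V(z)-\ep_0n$. The first two conditions in \eqref{transport} hold.

For the third, the transported mass is dominated by the measure
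\[
\int_{\{z:(t,a)\in\mathcal K\}}\one\{V(y)\le V(z)-\ep_0n\}\,Q_z(\mathrm dy)\,\gamma_0(\mathrm dz).
\]
This measure and $\gamma_0$ are both invariant under rotations of the last $d$ coordinates. It thus suffices to compare their images in the half-plane. By Lemma~\ref{lem:radial}, at a point where $V=v$ the first image has density at most
\[
O(\sqrt d)\,\gamma_0(V\ge v+\ep_0n)\le O(\sqrt d)\,e^{-\ep_0n}c_de^{-v}.
\]
So \eqref{transport} holds with $\omega=o(1)$.

In case (ii), take $h=t_1\sqrt n$ for any $t_1>t_*(\beta)$, and $\mathcal K=\{|t|\ge t_1,\ t^2+a\le C_0\}$. The two regions cover $S$, so \eqref{noncover} tends to zero. This proves (ii).

\emph{Typical points.} In case (iii), fix $h>z_\alpha$ and $0<\eta<\min(\beta-\kappa,1/3)$. With
\[
\mathcal K=\{t^2+a\le C_0,\ \max(|t|,|a-1|)\ge\eta/2\},
\]
the first two regions cover $A_\eta^c$ for large $d$. For $z\in A_\eta$, take $k_z=k(\cdot\mid z)\one_{A_\eta}$.

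Under $k(\cdot\mid z)$, the first coordinate is standard normal, and $|w'|^2/d$ concentrates at $\rho^2|w|^2/d+\rho$, which is within $\rho^2\eta$ of $1$. This gives the first condition in \eqref{transport}. The second follows from \eqref{ratio}. The kernel $k$ preserves $\gamma_0$ and does not depend on $x$, so the third holds with $\omega=2(1-\Phi(h))<\alpha$. Summing \eqref{mass} over the three regions shows that \eqref{noncover} is below $\alpha$ for large $d$. This proves (iii).
\end{proof}

\subsection{Technical lemmas}\label{sec:lemmas}

The first lemma is the standard likelihood bound for a finite class.

\begin{lemma}[Cross-entropy fit]\label{lem:mle}
Let $N$ points be drawn independently from a law $P$ and labeled independently by $\pi\in\calC$. Their cross-entropy fit $\hat f$ satisfies $\E\int(\hat f-\pi)^2\rd P\le2(1+\log|\calC|)/N$.
\end{lemma}

\begin{proof}
For $a,b\in[0,1]$ we have $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-(a-b)^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $f$ then has likelihood at least that of $\pi$ with probability at most $\exp\{-\frac N2\int(f-\pi)^2\rd P\}$. By a union bound, $\int(\hat f-\pi)^2\rd P$ exceeds $2(x+\log|\calC|)/N$ with probability at most $e^{-x}$. Integrate over $x\ge0$.
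\end{proof}

\begin{lemma}[Radial bounds]\label{lem:radial}
Let $d\ge2$, and let $V$ and $c_d$ be as in Section~\ref{sec:prooflen}.
\begin{enumerate}
\item[(a)] For $v\ge0$, $\gamma_0(V\ge v)\le7c_de^{-v}$.
\item[(b)] If $W'\sim\N(w,sI_d)$, then the density of $|W'|$ is at most $\sqrt{d/s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As a function of $(x,|w|)$ on the half-plane, $V$ has Hessian at least the identity and minimum value zero. In polar coordinates $(r,\vartheta)$ about the minimizer, $\partial_rV\ge r$. On each ray,
\[
\int_{V\ge v}e^{-V}r\rd r\le\int_{V\ge v}e^{-V}\partial_rV\rd r\le e^{-v}.
\]
The total angle is less than $7$.

(b) The vector field $\varphi_s(y-w)\,y/|y|$ has divergence at least $-|\nabla\varphi_s(y-w)|$. Its outward flux through the sphere $|y|=r$ is the density of $|W'|$ at $r$. The divergence theorem on the exterior of that sphere bounds this flux by $\int|\nabla\varphi_s|\le\sqrt{d/s}$.
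\end{proof}

\end{document}
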